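# THE LINE IS THE HARDEST DATASET: MINIMAX TEACHERS FOR MODEL-ALIGNED SPARSE SINKHORN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Model-Aligned Sparse Sinkhorn (MASS) joins each of $N$ teacher samples to its $k$ nearest data points and solves a transport problem on this graph. The best target marginal it can reach is measured by the graph defect $\epsilon_k$. We ask which dataset has the largest defect when every dataset is given its best teacher. Hubness suggests a high-dimensional one. We prove that, up to absolute constants, it is a set of points on a line. For every set of $N$ points in every dimension, an explicit teacher achieves $\mathbb E\epsilon_k=O(k^{-2})$ for $k\le\sqrt N$, and exact marginals with probability $1-Ce^{-ck^2/N}$. On collinear data no teacher improves either rate. The same bounds hold for samples from any atomless distribution, with a teacher that never sees the sample; the first then requires $k\gtrsim\log\log N$. The proof rests on a reflection symmetry of random tangent balls, which forces them to overlap at least as much as arcs of a circle do.

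## 1 INTRODUCTION

MASS (Anonymous, 2027) uses a flow model, the teacher, to choose the edges of a sparse transport problem. On CIFAR-10, its authors report that lists of 50 neighbors miss 21% of the data and lists of 500 still miss 3%. Their certificate for the defect weakens with the intrinsic dimension, and they identify hubness as an effect it does not capture.

This leaves open whether the difficulty belongs to the teacher or to the data. There could be point sets on which nearest-neighbor retrieval gives a poor graph wherever the queries are placed. Studying a perfect generator does not settle this, because generating well and retrieving evenly are different goals. We therefore optimize over the teacher, take the worst case over the data, and determine the resulting rate.

Our contributions are the following.

- **The minimax defect.** It is $\Theta(k^{-2})$ for $k\le\sqrt N$. Defect $\varepsilon\ge C/N$ thus takes $O(\varepsilon^{-1/2})$ neighbors, whatever the size, dimension or shape of the dataset.
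- **The minimax threshold for exact marginals.** It is $k\asymp\sqrt N$, with no logarithmic factor. Above it, the failure probability is $e^{-\Theta(k^2/N)}$.
- **An overlap inequality for balls.** Tangent balls of an arbitrary point set satisfy an analogue of Pollard's inequality from additive combinatorics, with the same constants as on a cycle.

## 2 BACKGROUND

### 2.1 The Graph Defect

Let $Y_1,\dots,Y_N\in\mathbb R^d$ be the data. We identify a teacher with its output law $\hat p$. Draw endpoints $\hat Y_1,\dots,\hat Y_N$ independently from $\hat p$. The *list* $\mathcal N_i$ holds the indices of the $k$ data points nearest to $\hat Y_i$, with ties broken by index. A *plan* is a matrix $T\ge0$ with row sums $1/N$ and $T_{ij}=0$ for $j\notin\mathcal N_i$. With $\mathbf b$ the uniform vector,
$$\epsilon_k=\min_T D_{\rm KL}(T^\top\mathbf 1\,\|\,\mathbf b).$$
The divergence of the MASS marginal is at least $\epsilon_k$, and converges to it as the marginal penalty $\tau$ grows (Anonymous, 2027, Theorem A.4).

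### 2.2 What the Teacher Knows

The teacher may depend on $N$, $k$ and a law $p$. We treat two settings.

- **(F) Fixed data.** The $Y_j$ are arbitrary distinct points and $p$ is their empirical law.
- **(S) Sampled data.** The law $p$ is atomless, and the $Y_j$ are i.i.d. from $p$ and independent of the endpoints. This is the sampling model of the MASS analysis, without its manifold and density assumptions.

## 3 THE TANGENT-BALL TEACHER

### 3.1 Why a Perfect Generator Is Not Enough

The choice $\hat p=p$ can fail in both settings.

In (S), let $Y=R\Theta$, with $R$ uniform on $[1,2]$ and $\Theta$ an independent uniform direction. For fixed $N$, as $d\to\infty$, we have $|\hat Y_i-Y_j|^2-\hat R_i^2-R_j^2\to0$ in probability. With probability tending to one, every list then consists of the $k$ points of smallest norm. This gives $\epsilon_k=\log(N/k)$, the largest possible value.

In (F), let $Y_j=je_j\in\mathbb R^N$. The list of the endpoint $Y_j$ lies in $\{1,\dots,k\}\cup\{j\}$, so each $j>k$ is in no list with probability $(1-1/N)^N\ge1/4$. The defect is at least the unlisted fraction, so $\mathbb E\epsilon_k\ge1/8$ for all $k\le N/2$.

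Removing hubs is also insufficient. If the possible lists partition the data into groups of size $k$, sampling noise cannot move between groups, and loads fluctuate by $k^{-1/2}$. To reach $k^{-1}$, the lists must also overlap across every cut of the data.

### 3.2 Algorithm

> **Algorithm 1** Sampling one endpoint
>
> **Input:** $p$, $N$, $k\ge4$. Set $h=2\lfloor k/4\rfloor$.
> 1. Draw $y\sim p$ and an independent uniform unit vector $\omega$.
> 2. If the half-space $\{z:\langle z-y,\omega\rangle\ge0\}$ has $p$-mass above $h/N$, let $r$ be the least radius for which the closed ball $B(y+r\omega,r)$ has mass at least $h/N$.
> 3. Otherwise take $r$ large, as specified in Appendix A.3.
>
> **Return:** $y+r\omega$.

The ball is inflated with $y$ on its boundary. If a sphere through $y$ and $z$ has a uniformly random normal at $y$, then by reflection it has a uniformly random normal at $z$. So $z$ is captured from $y$ exactly as often as $y$ is captured from $z$. Balls centered at data points lack this symmetry.

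### 3.3 Minimax Analysis

Appendix A contains the full statements and proofs. All constants are absolute.

**Theorem 3.1** (informal; Theorem A.9)**.** *In every dimension, the tangent-ball teacher has $\mathbb E\epsilon_k\le C/k^2$ for $k\le\sqrt N$, with an additional term $Ce^{-ck}\log N$ in (S). In both settings, $\Pr(\epsilon_k>0)\le Ce^{-ck^2/N}$.*

**Theorem 3.2** (informal; Theorem A.10)**.** *On collinear data, every teacher has $\mathbb E\epsilon_k\ge c/k^2$ for $k\le\sqrt N$, and $\Pr(\epsilon_k>0)\ge e^{-Ck^2/N}$ for $\sqrt N\le k\le N/8$.*

For $N\ge64$ they combine to give
$$\sup_{d,\,p}\ \inf_{\hat p}\ \mathbb E\epsilon_k\asymp k^{-2}.$$
This holds for $1\le k\le\sqrt N$ in (F), and for $C\log\log N\le k\le\sqrt N$ in (S).

**Remark 3.3** (Scope). We do not know whether the additional term in (S) is necessary. In total variation it is absent, and the minimax rate is $1/k$ for all $k\le\sqrt N$ in both settings. The results concern the target marginal and make no claim about transport cost or retraining quality. The teacher has access to $p$, and its endpoints may lie far from the data.

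## 4 RELATED WORK

**Defect and matching bounds.** The closest result is the MASS certificate (Anonymous, 2027, Theorem A.12). For Lipschitz densities on a compact manifold, it gives dimension-dependent conditions under which $\epsilon_k$ is below the teacher's own divergence. Geometric matching has mostly been studied for uniform points in a cube (Leighton & Shor, 1989; Ameen et al., 2026), where the $\sqrt N$ scale on the line is classical. Our lower bound uses that familiar fluctuation argument. The new part is the matching upper bound for all data in all dimensions.

**Hubness.** Hubs (Radovanović et al., 2010) are usually treated by changing the dissimilarity; see Salvy et al. (2026). Shigeto et al. (2018) reduce them by shrinking the data relative to the queries. Stone's (1977) distribution-free bound on in-degrees is exponential in $d$. We keep the metric and the data, and change only the query law.

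**Spheres through point sets.** Angle identities underlie the matching and inscribability theorems of Dillencourt (1990) and Rivin (1996) for planar Delaunay graphs. Lemma A.2 is in that tradition. Edelsbrunner et al. (2024) prove exact covering multiplicities for simplices whose circumspheres enclose $k$ points. Theorem A.3 has the form of Pollard's (1974) inequality, though no group is involved.

**Tools.** Lemma A.1 is the balanced-load duality of Hajek (1990). Reducing a graph to a path by depth-first search follows Padilla et al. (2018). Lemma A.7 uses the filtering and moat arguments of facility location (Lin & Vitter, 1992; Swamy & Kumar, 2004).

## 5 CONCLUSION

With a suitable teacher, the worst-case defect has no curse of dimensionality. The remaining obstruction is sampling noise crossing narrow cuts, and up to constants no Euclidean dataset forces narrower cuts than a line. Whether a trained flow can approach this rate while keeping the transport cost low remains open.

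## A THEORETICAL ANALYSIS OF THE MINIMAX DEFECT

### A.1 Setup and Notation

The letters $c,C$ denote positive absolute constants that may change between lines. Put $m=Np$ and $\bar k=\min(k,\sqrt N)$. The *load* of $j$ under a plan is $\ell_j=N\sum_iT_{ij}$. For $A\subseteq[N]$, let $e(A)$ be the number of lists contained in $A$. For a plan attaining $\epsilon_k$ and $t\ge0$, define
$$H_+(t)=\sum_j(\ell_j-1-t)_+,\qquad H_-(t)=\sum_j(1-t-\ell_j)_+.$$

**Lemma A.1.**
$$H_+(t)\le\max_A\big[e(A)-|A|-t|A|\big],\qquad H_-(t)\le\max_A\big[e(A)-|A|-t(N-|A|)\big].$$

*Proof.* By strict convexity of $x\log x$, each row of an optimal plan uses only the least loaded members of its list. So $A=\{j:\ell_j>\lambda\}$ receives mass only from lists contained in it, and $\sum_j(\ell_j-\lambda)_+=e(A)-\lambda|A|$. Take $\lambda=1\pm t$, and use $\sum_j\ell_j=N$ for the second bound. □

### A.2 Sweeps and the Overlap Inequality

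For $y\in\mathbb R^d$ and a unit vector $\omega$, set
$$\kappa_{y,\omega}(z)=\frac{2\langle z-y,\omega\rangle}{|z-y|^2},\qquad\kappa_{y,\omega}(y)=+\infty.$$
Then $B(y+r\omega,r)=\{\kappa_{y,\omega}\ge1/r\}$.

A growing ball may become a half-space before it has collected enough mass. To handle this we use two sheets, $\mathbb R^d\times\{+,-\}$, each carrying a copy of $m$. The resulting measure $\tilde m$ has mass $2N$. The *sweep* from $a=(y,\pm)$ in direction $\omega$ visits, in order:

1. the points on the sheet of $a$ with $\kappa_{y,\omega}\ge0$, by decreasing $\kappa_{y,\omega}$;
2. the whole other sheet, by decreasing height $\langle\cdot,\omega\rangle$;
3. the rest of the sheet of $a$, by decreasing $\kappa_{y,\omega}$.

Let $[a,b]_\omega$ be the set of points visited no later than $b$. From now on $\omega$ is uniform.

**Lemma A.2** (Reversal)**.** *For all $a,b$, the random sets $[a,b]_\omega$ and $[b,a]_\omega$ have the same law.*

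*Proof.* Let $a\ne b$ lie over $y,z$. Suppose they are on different sheets. Then both sets consist of $\{v:\langle v-y,\omega\rangle\ge0\}$ on the sheet of $a$ and $\{v:\langle v-z,\omega\rangle\ge0\}$ on the sheet of $b$.

Suppose they share a sheet. Put $\kappa=\kappa_{y,\omega}(z)$ and $\omega'=\omega-\kappa(z-y)$. This is the reflection of $\omega$ in $(z-y)^\perp$, so it is uniform. We have
$$q(v):=2\langle v-y,\omega\rangle-\kappa|v-y|^2=2\langle v-z,\omega'\rangle-\kappa|v-z|^2,$$
because both quadratics have the same value, gradient and Hessian at $z$. Setting $v=y$ gives $\kappa_{z,\omega'}(y)=\kappa$. Hence $[a,b]_\omega$ and $[b,a]_{\omega'}$ coincide. Each is $\{q\ge0\}$ on the common sheet, together with the whole other sheet if $\kappa<0$. □

Two fixed distinct points can tie in a sweep only if $\omega$ is orthogonal to a fixed nonzero vector. So for almost every $(a,\omega)$ there are no ties among data points in (F), and all tie classes are null in (S). For such $(a,\omega)$, every Borel set $B$ and every integer $0\le j\le\tilde m(B)$ satisfy
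$$\tilde m\{b\in B:\tilde m([a,b]_\omega\cap B)\le j\}=j.\tag{1}$$
This is counting in (F) and the probability integral transform in (S). In particular, for integers $1\le h\le2N$, the initial segment
$$S_h(a,\omega)=\{b:\tilde m([a,b]_\omega)\le h\}$$
has mass $h$.

**Theorem A.3** (Uniformity and overlap)**.**

*(i) For almost every $b$, $\int\Pr(b\in S_h(a,\omega))\,d\tilde m(a)=h$.*

*(ii) If $B$ is Borel and the integers $j,h$ satisfy $1\le j\le\tilde m(B)$ and $j<h\le j+\tilde m(B^c)$, then*
$$\int\mathbb E\min\{\tilde m(S_h(a,\omega)\cap B),\,j\}\,d\tilde m(a)\ \ge\ j\,(\tilde m(B)+h-j).$$

The right side of (ii) is the exact value when the $S_h$ are the arcs of length $h$ in a cycle and $B$ is an arc.

*Proof.* By reversal, the integral in (i) equals $\mathbb E\,\tilde m(S_h(b,\omega))=h$.

For (ii), call the left side $f(h)$, and let
$$R(a,\omega)=\{b:\tilde m([a,b]_\omega\cap B)\le j\}.$$
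Initial segments of a sweep are nested. By (1), the minimum in $f(h)$ therefore equals $\tilde m(S_h\cap R\cap B)$. Membership of $b$ in $S_h\cap R$ depends only on the set $[a,b]_\omega$. Fubini and reversal give, for every integer $1\le h\le2N$,
$$f(h)=\int_B\mathbb E\,\tilde m\big(S_h(b,\omega)\cap R(b,\omega)\big)\,d\tilde m(b)=\int_B\mathbb E\min\{h,r\}\,d\tilde m(b),$$
where $r=\tilde m(R(b,\omega))\in[j,\,j+\tilde m(B^c)]$.

Since $f(2N)=2Nj$, we obtain $\int_B\mathbb E(r-j)\,d\tilde m=j\,\tilde m(B^c)$. For $h$ in the stated range, concavity in $r$ gives
$$\min\{h,r\}\ge j+(r-j)\frac{h-j}{\tilde m(B^c)}.$$
Integrating over $B$ proves (ii). □

### A.3 The Teacher and Its Kernel

Let $4\le k\le N$ and $h=2\lfloor k/4\rfloor$, so that $k/4\le h\le k/2$. A *seed* is a pair $s=(y,\omega)$. The seed space $\Omega$ carries the measure $\mu=m\otimes\mathrm{Unif}$, of mass $N$. Fold the two sheets together by setting
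$$w(s,z)=\tfrac1h\,\#\{\text{copies of }z\text{ in }S_h((y,+),\omega)\}.$$
Starting from $(y,-)$ gives the same function. By Theorem A.3(i), outside null sets,
$$0\le w\le2/h,\qquad\int w(s,z)\,dm(z)=1,\qquad\int w(s,z)\,d\mu(s)=1.\tag{2}$$

In step 2 of Algorithm 1, the set $\{w(s,\cdot)>0\}$ is, up to an $m$-null set, the ball $B(y+r\omega,r)$, of mass $h$. In step 3 it is, up to a null set, a half-space with inner normal $\omega$ and mass at most $h$.

The data almost surely have distinct heights. As $r\to\infty$, their order by distance from $y+r\omega$ therefore becomes their order by decreasing height. In step 3 we take the least positive integer $r$ for which the two orders agree: surely in (F), and with probability at least $1-e^{-k}$ over the sample in (S).

Let $s_1,\dots,s_N$ be the sampled seeds. Call $i$ *good* if
$$\mathcal N_i\supseteq\{j:w(s_i,Y_j)>0\}\quad\text{and}\quad\sum_jw(s_i,Y_j)\ge\tfrac12.$$
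Let $M$ be the number of indices that are not good. In (F), $M=0$ almost surely. In (S), given $s_i$, the size of $\{j:w(s_i,Y_j)>0\}$ is binomial with mean at most $k/2$. The sum has mean one and independent terms in $[0,2/h]$. Chernoff bounds give
$$\mathbb EM\le CNe^{-ck}.\tag{3}$$

Now regard $w$ as a symmetric kernel on $V=\Omega\sqcup\mathbb R^d$ that vanishes within each side. Give $V$ the measure $\mu+m$, written $|\cdot|$. Put $W(U,U')=\int_U\int_{U'}w$ and $\operatorname{cut}(U)=W(U,U^c)$. For $U=I\sqcup B$, with $I\subseteq\Omega$ and $B\subseteq\mathbb R^d$, (2) yields
$$\operatorname{cut}(U)=W(I,B^c)+W(I^c,B),\qquad\mu(I)-m(B)=W(I,B^c)-W(I^c,B).\tag{4}$$

**Lemma A.4.** $\operatorname{cut}(U)\ge\frac14\min\{|U|,|U^c|,h\}$.

*Proof.* Let $u(s)=\int_Bw(s,z)\,dm(z)$. We claim that
$$\operatorname{cut}(U)\ge\int\min\{u,1-u\}\,d\mu\ge\min\{m(B),m(B^c),h/4\}.$$
The first inequality follows from (4). If $m(B)\le h/4$, then $u\le1/2$ and the integral equals $m(B)$. The case $m(B^c)\le h/4$ is symmetric.

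In the remaining case, apply Theorem A.3(ii) to $B\times\{+,-\}$ with $j=h/2$. It gives $2\int\min\{u,\frac12\}\,d\mu\ge m(B)+h/4$. Since $\min\{u,1-u\}=2\min\{u,\frac12\}-u$, the claim follows.

So if $\operatorname{cut}(U)<h/4$, then $m(B)$ or $m(B^c)$ is at most $\operatorname{cut}(U)$. By (4), $|\mu(I)-m(B)|\le\operatorname{cut}(U)$. Hence $|U|$ or $|U^c|$ is at most $3\operatorname{cut}(U)$. □

### A.4 From the Sampled Graph to the Kernel

For $A\subseteq[N]$, put
$$v_A(s)=\sum_{j\notin A}w(s,Y_j),\qquad\Phi(A)=\sum_i(1-2v_A(s_i))_+-|A|.$$
A good index with $\mathcal N_i\subseteq A$ has $v_A(s_i)=0$. Therefore
$$e(A)-|A|\le\Phi(A)+M.\tag{5}$$

With independent uniform signs $\xi_i,\xi_j'$, define the noise
$$D(v)=\sum_i\xi_iw(s_i,v)+\sum_j\xi'_jw(Y_j,v),\qquad D(U)=\int_UD.$$
The second sum is omitted in (F). All set functionals below are continuous with respect to the measure of the symmetric difference, so suprema over Borel sets can be taken over a countable family.

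We use symmetrization and contraction (Ledoux & Talagrand, 1991) in the following form.

**Lemma A.5.** *Let $X_1,\dots,X_N$ be i.i.d. and let $f$ range over a countable, uniformly bounded family. Let $b(f)$ and $\psi(x,0)$ be bounded, and let $\psi(x,\cdot)$ be 2-Lipschitz. Then*
$$\mathbb E\sup_f\Big[b(f)+\sum_i\psi(X_i,f(X_i))\Big]\le\mathbb E\sup_f\Big[b(f)+N\,\mathbb E\psi(X_1,f(X_1))+4\sum_i\xi_if(X_i)\Big].$$

*Proof.* Symmetrization with an independent copy gives this bound with $2\sum_i\xi_i\psi(X_i,f(X_i))$ as its last term. We replace these summands one at a time. Write $G(f)$ for all terms other than the $i$th. Averaging over $\xi_i$ gives
$$\tfrac12\sup_{f,g}\big[G(f)+G(g)+2\psi(X_i,f(X_i))-2\psi(X_i,g(X_i))\big].$$
The difference is at most $4|f(X_i)-g(X_i)|$, and symmetry in $f,g$ removes the absolute value. The result is $\mathbb E_{\xi_i}\sup_f[G(f)+4\xi_if(X_i)]$. □

**Lemma A.6.** *Let $\beta:[0,N]\to\mathbb R$ be $\frac14$-Lipschitz, with $\beta(0)=0$ or $\beta(N)=0$. Then*
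$$\mathbb E\max_A[\Phi(A)+\beta(|A|)]\le\mathbb E\sup_U\big[8D(U)-\operatorname{cut}(U)+2\beta(|U|/2)\big].$$

*Proof.* We first average over the seeds. Given the data, Lemma A.5 bounds the left side by
$$\mathbb E\max_A\Big[\int(1-2v_A)_+\,d\mu-|A|+\beta(|A|)+4\sum_{j\notin A}D(Y_j)\Big].$$
Subtracting the centered variable $4\sum_jD(Y_j)$ and reversing all signs $\xi_i$ changes the last sum to one over $j\in A$. With $g_I(z)=\int_Iw(s,z)\,d\mu(s)$,
$$\int(1-2v_A)_+\,d\mu=\sup_{I\subseteq\Omega}\Big[\mu(I)-2\sum_{j\notin A}g_I(Y_j)\Big].$$
Also $\beta(|A|)\le\beta(\mu(I))+\frac14\big|\mu(I)-|A|\big|$. Maximizing over $A$ gives the bound $\mathbb E\max\{Z_{3/4},Z_{5/4}\}$, where
$$Z_\theta=\sup_I\Big[\theta\mu(I)+\beta(\mu(I))-\sum_j\min\{2g_I(Y_j),\,\theta-4D(Y_j)\}\Big].$$
Both $Z_\theta$ dominate a common centered variable. It is $0$ if $\beta(0)=0$ (take $I=\emptyset$), and $4\sum_jD(Y_j)$ if $\beta(N)=0$ (take $I=\Omega$). So the bound is at most $\mathbb EZ_{3/4}+\mathbb EZ_{5/4}$.

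We next average over the data. In (F), the sum over $j$ is already an integral against $m$. In (S), apply Lemma A.5 given all $(s_i,\xi_i)$. It replaces the sum by that integral and adds $4\sum_j\xi_j'g_I(Y_j)=4D(I)$. In both settings, writing the pointwise minimum as an optimization over $B\subseteq\mathbb R^d$ gives
$$\mathbb EZ_\theta\le\mathbb E\sup_{U=I\sqcup B}\big[\theta(\mu(I)-m(B))-2W(I,B^c)+\beta(\mu(I))+4D(U)\big].$$
By (4), the first two terms sum to at most $-\frac34\operatorname{cut}(U)$, and $\beta(\mu(I))\le\beta(|U|/2)+\frac18\operatorname{cut}(U)$. Adding the bounds for the two values of $\theta$ finishes the proof. □

### A.5 Comparison with a Line

**Lemma A.7.** *Let $\rho$ be a pseudometric on $V$ whose values depend only on the cells of a finite Borel partition, and let $K=\iint w\rho$. There are a Borel partition $V_1,\dots,V_n$ and points $c_1,\dots,c_n$ such that*
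$$\sum_a\int_{V_a}\rho(v,c_a)\,dv\le8K,\qquad h\sum_{a<n}\rho(c_a,c_{a+1})\le128K.$$

*Proof.* Let $R(v)$ be the least radius of a closed $\rho$-ball about $v$ with mass at least $h/4$. By (2), the open ball of that radius carries at most half of $w(v,\cdot)$. Hence $\int R\le2K$.

Repeatedly choose as a center an unassigned point $c$ with least $R$, and assign to it every unassigned $v$ with $\rho(v,c)\le4R(v)$. This process terminates and gives the first bound. Distinct centers satisfy $R(c)+R(c')<\rho(c,c')/2$.

For $r>0$, join centers at distance at most $r$, and let $n(r)$ be the number of components. A minimum spanning tree of the centers has length $\int_0^\infty(n(r)-1)\,dr$. For each component $\Gamma$, let $U_{\Gamma,r}$ be the union over $c\in\Gamma$ of the closed balls of radius $R(c)+r/4$ about $c$. By the separation of the centers, these sets are disjoint for fixed $r$. Each has mass at least $h/4$. When $n(r)\ge2$, Lemma A.4 gives $\operatorname{cut}(U_{\Gamma,r})\ge h/16$.

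Fix $v,v'$, and let $f(v)=\min_c(\rho(v,c)-R(c))$. For $r/4<f(v)$, none of these sets contains $v$. For $r/4\ge f(v)+\rho(v,v')$, one of them contains both points. Hence
$$\int_0^\infty\sum_\Gamma\operatorname{cut}(U_{\Gamma,r})\,dr\le4K.$$
The tree therefore has length at most $64K/h$. Listing the centers in depth-first order gives a path at most twice as long. □

**Theorem A.8.** *For $L\in\{8,16\}$ and $0<t\le1/4$,*
$$\mathbb E\sup_U\big[LD(U)-\operatorname{cut}(U)-t|U|\big]\le\frac{CN}{\bar k^3t^2}.$$

*Proof.* The proof has three parts: rounding the maximizer to a path, moment bounds, and a count of intervals.

*Rounding.* By monotone convergence it suffices to treat a finite family of sets. Let $U$ be its random maximizer. Apply Lemma A.7 to the deterministic pseudometric
$$\rho(v,v')=\mathbb E|\mathbf 1_U(v)-\mathbf 1_U(v')|,$$
for which $K=2\,\mathbb E\operatorname{cut}(U)$. Let $U'$ be the union of the $V_a$ with $c_a\in U$. Let $J$ count the $a<n$ for which $U$ separates $c_a$ from $c_{a+1}$. With $\delta=1/300$, the lemma gives
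$$2\delta\,\mathbb E|U\triangle U'|+\delta h\,\mathbb EJ\le\mathbb E\operatorname{cut}(U).$$
Moreover,
$$-t|U|\le-\delta t|U'|+\delta|U\triangle U'|,\qquad LD(U)\le LD(U')+\delta|U\triangle U'|+\int(L|D|-\delta)_+.$$
The expectation to be bounded is thus at most
$$\mathbb E\int(L|D|-\delta)_+\ +\ \mathbb E\big[LD(U')-\delta hJ-\delta t|U'|\big].\tag{6}$$

*Moments.* Rosenthal's inequality states that independent centered variables satisfy
$$\mathbb E\Big(\sum X_i\Big)^6\le C\Big(\sum\mathbb EX_i^2\Big)^3+C\sum\mathbb EX_i^6.$$
With (2), it gives $\mathbb ED(v)^6\le C/h^3$. Since $(x-\delta)_+\le x^6/\delta^5$, the first term of (6) is at most $CN/h^3$.

Choose a measure-preserving Borel map $\gamma:[0,2N)\to V$ that sends consecutive intervals into $V_1,\dots,V_n$. It need not be injective. For an interval $Q$, put
$$D_Q=\int_QD(\gamma(x))\,dx,\qquad\phi(v)=\int_Qw(v,\gamma(x))\,dx.$$
Then $D_Q$ is the sum of the independent terms $\xi_i\phi(s_i)$ and, in (S), $\xi_j'\phi(Y_j)$. By (2), $0\le\phi\le\min\{1,|Q|\}$ and $\int\phi=|Q|$. Rosenthal's inequality gives
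$$\mathbb ED_Q^6\le C|Q|^3.\tag{7}$$

*Intervals.* The event $U'=V$ contributes to the second term of (6) at most
$$\mathbb E(LD(V)-2\delta tN)_+\le\frac{C\,\mathbb E|D(V)|^3}{(tN)^2}\le\frac{CN}{N^{3/2}t^2}.$$
Otherwise $\gamma^{-1}(U')$ is a union of at most $J$ intervals. Divide $[0,2N)$ into blocks of length $h/t$, the last possibly shorter. The blocks cut these intervals into at most $2J+t|U'|/h$ pieces. Hence
$$LD(U')-\delta hJ-\delta t|U'|\le\sum_{\text{pieces }Q}(L|D_Q|-\delta h/2)_+\le Ch^{-5}\sum_{\text{pieces }Q}D_Q^6.$$

Consider a block of length $\lambda$. Up to a null set, each piece in it is a disjoint union of dyadic subintervals of the block, at most two from each generation. The pieces are disjoint, so Minkowski's inequality gives
$$\Big(\sum_{\text{pieces in the block}}D_Q^6\Big)^{1/6}\le2\sum_{g\ge0}\Big(\sum_{Q\text{ of generation }g}D_Q^6\Big)^{1/6}.$$
By (7), the right side has $L^6$ norm at most $C\sqrt\lambda\sum_g2^{-g/3}$. The block therefore contributes at most $Ch^{-5}\lambda^3$ in expectation. The sum over blocks is at most $Ch^{-5}N(h/t)^2=CN/(h^3t^2)$. Since $h\ge k/4$, all three contributions are at most $CN/(\bar k^3t^2)$. □

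### A.6 Main Theorems

**Theorem A.9.** *In either setting, for every $d$, every $p$ and every $1\le k\le N$, there is a teacher such that:*

*(a) $\mathbb E\epsilon_k\le C/\bar k^2$ in (F), and $\mathbb E\epsilon_k\le C/\bar k^2+Ce^{-ck}\log N$ in (S);*

*(b) the marginal attaining $\epsilon_k$ has expected total variation distance at most $C/\bar k$ from $\mathbf b$;*

*(c) $\Pr(\epsilon_k>0)\le Ce^{-ck^2/N}$.*

*Proof.* For $k\le3$, take $\hat p=p$. In (F), sending each endpoint to itself gives $\mathbb E\epsilon_k\le\mathbb E(\ell_1-1)^2\le1$. In (S), $\epsilon_k\le\log N$. Parts (b) and (c) are trivial for these $k$. For $k\ge4$ we use Algorithm 1.

Apply Lemma A.6 with $\beta(a)=-ta$ and with $\beta(a)=-t(N-a)$. In the second case, subtract the centered variable $8D(V)$, pass to complements and reverse the signs. Lemma A.1, (3), (5) and Theorem A.8 then give
$$\mathbb EH_\pm(t)\le\frac{CN}{\bar k^3t^2}$$
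for $0<t\le1/4$. By monotonicity this extends to $t\le3$. Since $H_\pm(t)\le H_\pm(1/\bar k)+N/\bar k$, we also have $\mathbb EH_\pm(t)\le CN/\bar k$ for all $t\ge0$. The total variation distance is $H_+(0)/N$, which proves (b). Splitting the integral at $1/\bar k$ gives
$$\mathbb E\int_0^3H_\pm(t)\,dt\le CN/\bar k^2.\tag{8}$$

For (a), write $N\epsilon_k=\sum_j\varphi(\ell_j)$, where $\varphi(x)=x\log x-x+1$. We have $\varphi(x)\le(1-x)^2$, $\varphi''(x)=1/x$ and $\ell_j\le N$. Therefore
$$N\epsilon_k\le2\int_0^1H_-(t)\,dt+\int_0^{N-1}\frac{H_+(t)}{1+t}\,dt.$$
By (8), only $t\ge3$ remains. Let $d_j=\sum_iw(s_i,Y_j)$. Given $Y_j$, this sum has mean one and independent terms in $[0,2/h]$, so $\mathbb E(d_j-1)^4\le C/k^2$. The definition of a good index gives $e(A)\le M+2\sum_{j\in A}d_j$. By Lemma A.1,
$$H_+(t)\le M+\sum_j(2d_j-1-t)_+.$$
The range $t\ge3$ thus contributes at most $M\log N+2\sum_j(d_j-1)^4$. Together with (3), and $M=0$ in (F), this proves (a).

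For (c), we may assume $k\ge C_0\sqrt N$ for a large absolute $C_0$. Let
$$\beta(a)=\tfrac18\min\{a,N-a,h/2\},\qquad Z=\max_A[\Phi(A)+\beta(|A|)].$$
Lemma A.4 gives $2\beta(|U|/2)\le\frac12\operatorname{cut}(U)$. Lemma A.6, and Theorem A.8 with $L=16$ and $t=1/(4\sqrt N)$, then give
$$\mathbb EZ\le\tfrac12\,\mathbb E\sup_U[16D(U)-\operatorname{cut}(U)-t|U|]+tN\le C\sqrt N.$$
Changing one seed changes $Z$ by at most $1$. In (S), changing $Y_j$ changes it by at most $9/8$, as one sees by adding $j$ to a maximizing set. McDiarmid's bounded-differences inequality yields $\Pr(Z\ge h/32)\le e^{-ck^2/N}$.

Outside an event of probability $CNe^{-ck}$, we have $M=0$ and $d_j\ge1/2$ for all $j$. Every data point then lies in at least $h/4$ lists. If also $\epsilon_k>0$, Lemma A.1 provides a set $A$ with $e(A)>|A|$. This set contains a list, so $|A|\ge k$. It is a proper subset, so $N-|A|>N-e(A)\ge h/4$. By (5), $Z\ge\beta(|A|)\ge h/32$. Finally, $Ne^{-ck}\le Ce^{-c'k^2/N}$ for $\sqrt N\le k\le N$. □

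**Theorem A.10.** *Let the data be $N\ge64$ distinct collinear points in $\mathbb R^d$, and let the teacher be arbitrary.*

*(a) For $k\le\sqrt N$, $\mathbb E\epsilon_k\ge c/k^2$. However the plan is chosen, its marginal has expected total variation distance at least $c/k$ from $\mathbf b$.*

*(b) For $\sqrt N\le k\le N/8$, $\Pr(\epsilon_k>0)\ge e^{-108k^2/N}$.*

*By conditioning on the data, the same holds in (S) for every atomless law on a line.*

*Proof.* A plan for $k<4$ is also a plan for $k=4$, so assume $4\le k\le N/8$. Order the data along the line. Every list consists of $k$ consecutive points. Let $n=\min\{k^2,\lfloor N/2\rfloor\}\ge4k$, and take $\lfloor N/n\rfloor$ disjoint blocks of $n$ consecutive points. The number $X$ of lists whose leftmost point lies in a given block is $\mathrm{Bin}(N,\pi)$ for some $\pi$.

We use the reverse Chernoff bound of Klein & Young (2015). It states that if $q,\varepsilon\in(0,\frac12]$ and $\varepsilon^2qN\ge3$, then $\mathrm{Bin}(N,q)$ is at least $(1+\varepsilon)qN$ with probability at least $e^{-9\varepsilon^2qN}$. The same bound holds for being at most $(1-\varepsilon)qN$. Take $q=n/N$ and $\varepsilon=2k/n$. Use the upper tail if $\pi\ge q$ and the lower tail otherwise. Stochastic monotonicity gives
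$$\Pr(|X-n|\ge2k)\ge e^{-36k^2/n}.$$

If $X\ge n+2k$, the block extended by up to $k-1$ points to the right has load at least $n+2k$. If $X\le n-2k$, the block without its first $k-1$ points has load at most $n-2k$. In either case, every plan has $\sum|\ell_j-1|\ge k$ over the extended block. For $k\ge\sqrt N$ we have $n\ge N/3$, which proves (b).

Each point lies in at most two extended blocks, and there are at least $N/(2n)$ blocks. Therefore
$$\mathbb E\,\frac1N\sum_j|\ell_j-1|\ge\frac{k}{4n}\,e^{-36k^2/n}.$$
For $k\le\sqrt N$ we have $k^2/3\le n\le k^2$, so the right side is at least $c/k$. Pinsker's and Jensen's inequalities complete the proof of (a). □
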